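\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\wbf}{\mathbf{w}}

\title{MNUQ: Provably Optimal Ring Reduction for Data-parallel SGD\\
via Moving Quantization Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-parallel training often sums gradients along a ring, where the partial sum
must fit into a low-precision format at every hop. The analysis of NUQSGD
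\citep{NUQSGD} left open how quantization interacts with this pattern. We
answer the question for reductions that treat each coordinate separately.
Suppose that $K$ processors exchange messages with $S$ possible values per
coordinate. Requantizing the partial sum without bias is worth a mini-batch of
only $O(S^2)$ gradients, wherever the levels are placed and however large $K$
is. We propose a scheme whose logarithmically spaced levels move from hop to
hop. For $S\ge C\log^2K$, it returns an exactly unbiased stochastic gradient
that is worth $\Omega(\min\{K,(KS)^{2/3}\})$ gradients. We prove that no scheme,
biased or unbiased, improves on this by more than a constant factor, and we
obtain the minimax rate of smooth convex optimization in this model. Our
results also determine the sample--memory trade-off of the coin problem up to
constants in the same range, and extend its known threshold from one pass to
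several.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large models are trained on many processors at once. In data-parallel
stochastic gradient descent (SGD), each of $K$ processors computes a stochastic
gradient, and the model is updated with their average. Averaging divides the
variance by $K$. The price is communication, and a standard way to lower it is
to quantize. QSGD \citep{QSGD} rounds each coordinate at random to uniformly
spaced levels, and NUQSGD \citep{NUQSGD} rounds it to logarithmically spaced
levels. Both quantizers are unbiased, so the guarantees of SGD survive with a
larger variance.

These analyses assume that a gradient is quantized once and then sent to every
peer. Many systems instead pass a partial sum around a ring \citep{Ring}, and
the partial sum is then quantized $K$ times. \citet{NUQSGD} end their paper by
naming this case as a problem for future work. How much of the factor $K$
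survives on a ring, and which quantization scheme preserves the most?

We answer this question for reductions that act on each coordinate separately,
as elementwise collective operations do. Let $S$ be the number of values that a
message can take, and let $\theta$ be a normalized coordinate of the true
gradient. We say that a reduction is \emph{worth $B$ gradients} if its output is
unbiased and has second moment $O(\theta^2+1/B)$. A mini-batch of size $B$ has
these two properties, and the standard analysis of SGD needs no others. The
natural reduction adds the local gradient and rounds the result without bias.
With the best levels, it is worth $\Theta(\min\{K,S^2\})$ gradients. The optimum
over all reductions is much larger. For $S\ge C\log^2K$, it is
\begin{equation}\label{eq:keff}
\Keff=\min\{K,(KS)^{2/3}\}
\end{equation}
up to constant factors. It is attained by a new scheme, which we call
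\emph{moving nonuniform quantization} (MNUQ).

The intuition is as follows. If $S$ levels cover a partial sum of magnitude
$H\gg S$, then typical gaps have length $H/S$. Adding one unit and rounding
injects variance of order $H/S$, which overwhelms the new gradient. MNUQ places
many of its levels at unit spacing inside a narrow window, and spaces the
others logarithmically around it. A processor contributes only if the partial
sum lies in the window. The window moves over the whole range, so a fraction
$S/H$ of the processors contribute, and $H^2$ contributions take $H^3/S$ hops.
The difficulty lies in the motion. A slow window empties its own neighbourhood,
and a fast one causes too much rounding. We balance the two effects at all
scales simultaneously, and lose only one constant factor in total.

\subsection{Summary of Contributions}
\begin{itemize}
\item We construct an unbiased ring reduction that is worth $\Omega(\Keff)$
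gradients for $S\ge C\log^2K$ (Theorem~\ref{thm:var}).
\item We prove a matching lower bound on the variance. It holds for all $K$ and
$S$, and it follows from a bound on the Fisher information that also covers
biased schemes and Gaussian noise (Theorem~\ref{thm:lower}).
\item We obtain the minimax rate of smooth convex optimization with such
reductions (Theorem~\ref{thm:sgd}).
\item We determine the optimal order for unbiased requantization
(Theorem~\ref{thm:requant}) and for nested rings (Theorem~\ref{thm:nested}), and
we bound the gain from several passes (Theorem~\ref{thm:passes}).
\item We show that finding the sign of a coin of bias $\pm\delta$ with
$S\ge C\log^2(1/\delta)$ states takes $\Theta(\delta^{-2}+\delta^{-3}/S)$
flips, and we give a multi-pass lower bound (Corollary~\ref{cor:coin}).
\end{itemize}

\subsection{Related Work}
\citet{NUQSGD} and \citet{Natural} bounded the variance of a single
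quantization to exponentially spaced levels. \citet{Global} made such
quantizers compatible with all-reduce by sharing the scale, and \citet{DynamiQ}
designed a system that recompresses partial sums at each hop. \citet{Su} and
\citet{Yang} studied lossy summation of Gaussian sources with long block codes.
The latter showed that distortion accumulates along a tree, with bounds that
match as the distortion tends to zero.

One coordinate of a ring reduction is a read-once branching program of length
$K$ and width $S$. The closest earlier work therefore concerns the \emph{coin
problem}, in which such a program must find the sign of a small bias. For
constant width, it can only detect an inverse polylogarithmic bias
\citep{BV,Steinberger}. \citet{BGW} proved that bias $K^{-1/2}$ requires
$\Omega(\log K)$ bits of memory. \citet{BGZ} showed that, for bias $K^{-c}$,
width $O(\log K)$ suffices if $c<1/3$, while width $K^{\Omega(1)}$ is necessary
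if $c>1/3$. The exponent of $K$ in \eqref{eq:keff} corresponds to their
threshold. Our scheme also shares the idea behind their stack-free recursive
majority, which is to let only a few states read the input at a time. What we
add is the joint dependence on $K$ and $S$ up to a constant factor, attained by
one estimator that is exactly unbiased at every $\theta$. \citet{Multipass}
extended the bound of \citet{BGW} to several passes, and noted that their
technique does not reach the larger biases of \citet{BGZ}.
Corollary~\ref{cor:coin} covers those biases. Unlike their result, it bounds
memory only and not information cost. The classical theory of finite-memory
inference \citep{HC,LR} mainly treats machines whose rule is the same at every
step.

Our lower bound plays the variance of a distribution against the mean distance
between two independent samples from it. This pair of potentials comes from the
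solution of the maximum overhang problem by \citet{Overhang}; see also
\citet{FPR}.

\section{Preliminaries: Data-parallel SGD on a Ring}\label{sec:prelim}

We minimize a convex function $f:\reals^d\to\reals$ that is $\beta$-smooth,
meaning that $\nabla f$ is $\beta$-Lipschitz. A minimizer $\wbf^*$ lies within
distance $R$ of the initial point $\wbf_0$. At each iteration, the $K$
processors draw independent unbiased stochastic gradients of $f$ whose
coordinates lie in $[-G,G]$. In a ring reduction, each coordinate travels once
through all the processors, and the last message is then forwarded unchanged to
everyone. After division by $G$, the inputs for one coordinate are independent
variables $x_1,\dots,x_K\in[-1,1]$ with a common mean $\theta$.

\begin{definition}\label{def:scheme}
In a \textbf{ring scheme with $S$ values}, the message $M_0$ is constant, and
processor $t$ computes $M_t$ as a randomized function of $(t,M_{t-1},x_t)$. For
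each $t$, the message $M_t$ takes at most $S$ values. The output $\hat\theta$ is
a function of $M_K$. The scheme is \textbf{unbiased} if $\E\hat\theta=\theta$
for all inputs as above. It is \textbf{requantizing} if the messages are real
numbers, $M_0=0$, $\hat\theta=M_K/K$, and
$\E[M_t\mid M_{t-1},x_t]=M_{t-1}+x_t$.
\end{definition}

Given a set of levels $\Lambda$ and a point $y$ between consecutive levels
$l<l'$, \textbf{rounding} $y$ to $\Lambda$ means drawing the variable in
$\{l,l'\}$ with mean $y$. Its variance is $(y-l)(l'-y)$. Rounding the partial
sum at every hop to the levels of QSGD or NUQSGD, with scales fixed in advance,
gives a requantizing scheme.

A \textbf{coin of bias $\theta$} is a variable in $\{-1,1\}$ with mean
$\theta$. Rounding the inputs to $\{-1,1\}$ turns them into independent coins
$X_1,\dots,X_K$ of bias $\theta$. If $M_K$ has law $P_\theta$, its
\textbf{Fisher information} is
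$J(\theta)=\sum_m(\partial_\theta P_\theta(m))^2/P_\theta(m)$. We write $\log$
for the binary logarithm.

\section{Moving Nonuniform Quantization}\label{sec:mnuq}

MNUQ has two parts. The first is a random walk that collects about $H^2$ coins
while using few values at any one time. The second turns such walks into an
unbiased estimate of $\theta$.

\subsection{Moving Levels}\label{sec:walk}
The \textbf{walk} has an integer parameter $D\ge0$ and two parameters $k$ and
$A$ that are powers of two, with $100D\le k\le A$. Set
\[
r_j=2^jA,\qquad w_j=r_j/k,\qquad H=r_D .
\]
Hops are grouped into nested periods. A $0$-period consists of $A^2/k$ hops, and
a $(j+1)$-period consists of eight $j$-periods. The walk lasts for $k$
consecutive $D$-periods, which is $8^DA^2=H^3/A$ hops.

Each $j$-period has a centre $c_j$. We take $c_D=0$. At the start of each
$j$-period with $j<D$, we set
\[
c_j=c_{j+1}+r_j\xi,
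\]
where $\xi$ is a fresh sum of three independent uniform elements of
$\{-\frac12,\frac12\}$. The centres do not depend on the data and are known to
all processors. They define windows and levels
\[
I_j=[c_j-2r_j,\,c_j+2r_j],\qquad
\Lambda_0=I_0\cap\integers,\qquad
\Lambda_j=I_j\cap w_j\integers\quad(1\le j\le D).
\]
Since $|\xi|\le3/2$, the windows are nested. From $\Lambda_1$ onwards, the
spacing doubles from one window to the next, as in logarithmic quantization.

The walk starts at $Z=0$ and follows two rules.
\begin{enumerate}
\item If $Z$ is in the interior of $I_0$, the hop is \textbf{active}, and the
processor adds its coin to $Z$. Otherwise the coin is ignored.
\item At the end of a $j$-period with $j<D$, the value $Z$ is rounded to
$w_{j+1}\integers$. If several periods end together, these roundings are done in
increasing order of $j$.
\end{enumerate}

\begin{lemma}\label{lm:walk}
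At all times, $Z$ belongs to the current set
$\Lambda_0\cup\dots\cup\Lambda_D\subseteq[-2H,2H]$, which has at most
$4A+1+D(4k+1)$ elements. There is a fixed sequence of centres for which the
expected number of active hops on fair coins is at least $H^2/5$.
\end{lemma}

The proof is in Appendix~\ref{app:walk}. From now on we fix such centres, so
no shared randomness is needed.

\subsection{An Unbiased Output}\label{sec:output}
The mean of $Z$ is $\theta$ times the expected number of active hops, and that
number depends on $\theta$. We remove this dependence by stopping at random.

Let $k$ be the power of two in $[100\log K,200\log K)$, and let $A$ be the
largest power of two not exceeding $S/20000$. Let $h\ge1$ be a power of two. A
\textbf{trial of gain $h$} runs the walk with parameters $(\log(h/A),k,A)$ if
$h>A$, and with parameters $(0,1,h)$ otherwise. In both cases $r_D=h$, and the
trial takes
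\[
n(h)=h^2\max\{1,h/A\}
\]
hops. After each addition of a coin, the walk stops with probability
$1/(8h^2)$. The trial returns a pair $(Y,\phi)$. Here $\phi\in\{0,1\}$ records
whether the walk was stopped, and $Y$ is the last value of $Z/(8h)$ rounded to
$\{-1,1\}$. We will see that $\E[Y]=h\theta\,\E[\phi]$.

Algorithm~\ref{alg:mnuq} runs trials of decreasing gain until one of them stops.
Its message is the pair $(a,Z)$ while it runs, and its output afterwards. If
$K<600$, we simply output $X_1$.

\begin{algorithm}[t]
Let $H$ be the largest power of two with $600\,n(H)\le K$, and set $a\leftarrow0$\;
\For{$h=H,H/2,\dots,1$}{
  Round $a$ to $h^{-1}\integers$\;
  \For{$i=1$ {\bfseries to} $400$}{
    Run a trial of gain $h$ on the next $n(h)$ processors, obtaining $(Y,\phi)$\;
    $a\leftarrow a+Y/h$\;
    \lIf{$\phi=1$}{halt with output $\hat\theta=a$}
  }
}
Output $\hat\theta=a+X$, where $X$ is the coin of the next processor\;
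\caption{MNUQ for one coordinate.}\label{alg:mnuq}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We first bound the variance of MNUQ, then show that the bound is optimal, and
then apply both results to optimization. Theorems~\ref{thm:var},
\ref{thm:sgd}, \ref{thm:requant} and~\ref{thm:nested} are proved in
Appendices~\ref{app:var}--\ref{app:nested}.

\begin{theorem}[Variance bound]\label{thm:var}
There is an absolute constant $C$ with the following property. For all $K\ge2$
and $S\ge C\log^2K$, MNUQ is an unbiased ring scheme with $S$ values, and
\[
\E[\hat\theta^2]\le C\Big(\theta^2+\frac1{\Keff}\Big)
\qquad\text{for all }\theta\in[-1,1].
\]
\end{theorem}

The lower bound rests on one inequality, which holds for any independent
inputs, bounded or not.

\begin{lemma}\label{lm:key}
Consider a ring scheme with $S$ values and independent inputs. Let $F$ be a real
function of $M_K$, and let $u_t$ be a function of $x_t$ with mean zero. Then
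\[
\Big|\sum_{t=1}^K\E[Fu_t]\Big|^3\le
\sqrt2\,S\,\Var(F)^{3/2}\sum_{t=1}^K\E|u_t|^3 .
\]
\end{lemma}
\begin{proof}
The messages form a Markov chain, so $F_t=\E[F\mid M_t]$ is a martingale with
$F_0=\E F$ and $F_K=F$. Let $\Delta_t=F_t-F_{t-1}$, and define
\[
q_{tm}=\Pr(M_{t-1}=m),\qquad
b_{tm}=\E\big[|\Delta_t|\bigm|M_{t-1}=m\big],\qquad
v_{tm}=\E\big[\Delta_t^2\bigm|M_{t-1}=m\big].
\]
Martingale increments are orthogonal, so $\sum_{t,m}q_{tm}v_{tm}=\Var(F)$.

Now run an independent copy of the scheme, marked by primes, and condition on
$(M_{t-1},M'_{t-1})$. By Jensen's inequality, the conditional mean of
$|F_t-F'_t|$ is at least $|F_{t-1}-F'_{t-1}|$. If $M_{t-1}=M'_{t-1}=m$, the
latter quantity is zero, while the conditional mean is at least $b_{tm}$, again
by Jensen's inequality. Summing over $t$ gives
\begin{equation}\label{eq:gini}
\sum_{t,m}q_{tm}^2b_{tm}\le\E|F-F'|\le\sqrt{2\Var(F)} .
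\end{equation}

Given $M_t$, the variable $F$ is independent of $x_t$. Moreover, $x_t$ is
independent of $M_{t-1}$. Hence $\E[Fu_t]=\E[\Delta_tu_t]$. Write
$|\Delta_tu_t|=|\Delta_t|^{1/3}|\Delta_t|^{2/3}|u_t|$ and apply H\"older's
inequality conditionally on $M_{t-1}$. This yields
\[
\sum_t\big|\E[Fu_t]\big|\le
\sum_{t,m}(q_{tm}^2b_{tm})^{1/3}(q_{tm}v_{tm})^{1/3}(\E|u_t|^3)^{1/3}.
\]
There are at most $S$ terms for each $t$. H\"older's inequality for this sum,
together with \eqref{eq:gini}, completes the proof.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Every ring scheme with $S$ values satisfies the following.
\begin{enumerate}
\item[(a)] Suppose that the inputs are i.i.d.\ from a family that is
differentiable in quadratic mean at $\theta$, with score $u$. Then
$J(\theta)\le(\sqrt2\,KS\,\E|u|^3)^{2/3}$.
\item[(b)] For coins of bias $|\theta|\le1/2$, we have $J(\theta)\le3\Keff$.
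\item[(c)] If the scheme is unbiased, then $\Var(\hat\theta)\ge3/(4\Keff)$ on
fair coins.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u_t=u(x_t)$. The score of $M_K$ is $F=\E[\sum_tu_t\mid M_K]$, so
$\sum_t\E[Fu_t]=\Var(F)=J(\theta)$. Lemma~\ref{lm:key} gives (a). We also have
$J(\theta)\le K\,\E[u^2]$. For a coin, $u(x)=x/(1+\theta x)$, and therefore
\[
\E[u^2]=\frac1{1-\theta^2}\le\frac43,\qquad
\E|u|^3=\frac{1+\theta^2}{(1-\theta^2)^2}\le\frac{20}9
\]
when $|\theta|\le1/2$. This gives (b). At $\theta=0$ we get
$J(0)\le2^{1/3}\Keff$, and (c) follows from the Cram\'er--Rao inequality.
\end{proof}

For Gaussian inputs with variance $\sigma^2$, part (a) gives
$J\le2(KS)^{2/3}/\sigma^2$. A shared random seed does not help, because the
Fisher information of the seed and $M_K$ together is an average over the seed.
In particular, linear speedup requires $\frac12\log K-O(1)$ bits per coordinate.

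To state the consequence for optimization, we define a \textbf{ring algorithm}
as follows. At each iteration, it chooses a query point and a ring scheme with
$S$ values for each coordinate. The schemes are run on fresh stochastic
gradients, and the algorithm observes their $d$ final messages. Its choices and
its output $\hat\wbf$ may be arbitrary randomized functions of what it has
observed.

\begin{theorem}[MNUQ for smooth convex optimization]\label{thm:sgd}
Let $C$ be as in Theorem~\ref{thm:varbound-dummy}.
\begin{enumerate}
\item[(a)] If $K\ge2$ and $S\ge C\log^2K$, then the average $\bar\wbf$ of the
first $T$ iterates of SGD with MNUQ and a suitable constant learning rate
satisfies
\[
\E[f(\bar\wbf)]-f(\wbf^*)\le\frac{2C\beta R^2}{T}+2RG\sqrt{\frac{Cd}{T\Keff}} .
\]
\item[(b)] For all $K$ and $S$, and every ring algorithm with
$T\ge dG^2/(\beta^2R^2\Keff)$ iterations, there is a problem as in
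Section~\ref{sec:prelim} on which
\[
\E[f(\hat\wbf)]-f(\wbf^*)\ge\frac{RG}{28}\sqrt{\frac{d}{T\Keff}} .
\]
\end{enumerate}
\end{theorem}

The two bounds match for large $T$. The number of iterations needed for a small
suboptimality gap $\epsilon$ is thus $\Theta(dG^2R^2/(\Keff\,\epsilon^2))$.

\subsection{MNUQ vs QSGD and NUQSGD}
When a gradient is quantized once, the position of the levels has a large effect
on the variance. The next theorem shows that no choice of levels lets repeated
unbiased quantization benefit from more than $O(S^2)$ processors. The levels
may differ from hop to hop.

\begin{theorem}[Requantization]\label{thm:requant}
Every requantizing scheme with $S$ values has
$\Var(\hat\theta)\ge\max\{1/K,1/(2S^2)\}$ on fair coins. For every $S\ge2$,
there is a requantizing scheme with
$\E[\hat\theta^2]=O(\theta^2+1/K+1/S^2)$.
\end{theorem}

With $2\log\log K+O(1)$ bits per coordinate, requantization is therefore worth
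$\Theta(\log^4K)$ gradients, whereas MNUQ is worth
$\Theta(K^{2/3}\log^{4/3}K)$.

\subsection{Other Reduction Patterns}
Large systems often reduce along one dimension of a torus at a time. A
\textbf{nested ring of depth $\ell$} is a ring of $K_0$ nodes, each of which
takes as its input the last message of its own nested ring of depth $\ell-1$.
Depth one is an ordinary ring. There are $K=K_0^\ell$ processors, and every
message takes at most $S$ values.

\begin{theorem}[Nested rings]\label{thm:nested}
On nested rings of depth $\ell$, parts (b) and (c) of Theorem~\ref{thm:lower}
hold with $\Keff=\min\{K,(KS^\ell)^{2/3}\}$. For the same $\Keff$, there is an
unbiased scheme that satisfies the bound of Theorem~\ref{thm:var} whenever
$S\ge C\log^2K$, where $C$ now depends on $\ell$.
\end{theorem}

Thus bounded depth does not change the exponent $2/3$ of $K$. Neither does a
bounded number of passes. In a scheme with $L$ \textbf{passes}, processor $K$
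hands its message back to processor $1$ at the end of each pass but the last.
Processors keep their inputs and remember the messages that they have received.

\begin{theorem}[Several passes]\label{thm:passes}
Consider a scheme with $L$ passes and $S$ values, run on coins of bias
$|\theta|\le1/2$. The $L$ messages of processor $K$ have joint Fisher
information at most $3S^{5L/3}K^{2/3}$.
\end{theorem}
\begin{proof}
Conditioning on the internal randomness, we may assume that the scheme is
deterministic. Fix a guess $y$ for the first $L-1$ messages of processor $K$,
and give it to processor $1$. All passes can then be run side by side, as a
single ring scheme with $S^L$ values. By induction on the passes, this scheme
ends with the tuple $(y,m)$ if and only if processor $K$ sends $(y,m)$ in the
original scheme. The tuples that begin with $y$ therefore contribute at most
$3(KS^L)^{2/3}$ to the Fisher information, by Theorem~\ref{thm:lower}(b). There
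are at most $S^{L-1}$ guesses.
\end{proof}

\subsection{The Coin Problem}
A streaming algorithm with $S$ states and access to a clock reads $K$ coins of
bias $\theta\in\{-\delta,\delta\}$, where $0<\delta\le1/2$. It must find the
sign of $\theta$ with probability at least $2/3$.

\begin{corollary}\label{cor:coin}
\begin{enumerate}
\item[(a)] One pass requires $K=\Omega(\delta^{-2}+\delta^{-3}/S)$. There is an
absolute constant $C'$ such that $K=O(\delta^{-2}+\delta^{-3}/S)$ suffices
whenever $S\ge C'\log^2(1/\delta)$.
\item[(b)] With $L$ passes, it is necessary that
$L\log S\ge\frac25\log\frac1{K\delta^3}-3$. In particular, if $\delta=K^{-c}$
with $c>1/3$, then $\Omega((\log K)/L)$ bits of memory are needed.
\end{enumerate}
\end{corollary}
\begin{proof}
If $J\le\bar J$ on $[-\delta,\delta]$, the total variation distance between
$P_\delta$ and $P_{-\delta}$ is at most
$\frac12\int_{-\delta}^{\delta}\sqrt{J(\theta)}\,d\theta\le\delta\sqrt{\bar J}$.
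It must be at least $1/3$. Theorems~\ref{thm:lower}(b) and~\ref{thm:passes} now
give both lower bounds.

For the upper bound, run MNUQ with a small constant fraction of the states, and
with just enough coins to ensure $\Keff\ge\delta^{-2}$. Then
$\E[\hat\theta^2]\le2C\delta^2$, so clipping $\hat\theta$ to
$[-4C\delta,4C\delta]$ changes its mean by at most $\delta/2$. Dividing by
$4C\delta$ and rounding gives a coin whose bias has the sign of $\theta$ and
magnitude at least $1/(8C)$. Take the majority of a constant number of
repetitions. This multiplies the number of coins and the number of states by
constants.
\end{proof}

\section{Conclusions}

For $S\ge C\log^2K$, a coordinatewise ring reduction with $S$ values is worth at
most $\min\{K,(KS)^{2/3}\}$ gradients, up to constants, and logarithmically
spaced levels attain this value if they are allowed to move. The output can be
exactly unbiased. Requiring every hop to preserve the partial sum in
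expectation lowers the value to $\min\{K,S^2\}$.

Our results have several limitations. The constants in MNUQ are large, and we
make no claim about its practical performance. We do not determine the optimal
order for $S=o(\log^2K)$. The unbiasedness of MNUQ relies on all processors
sampling gradients of the same objective. Finally, the lower bounds do not cover
codes that pool the bits of several coordinates, such as entropy codes or
data-dependent bucket scales, nor processors that keep private state between
iterations.

\appendix

\section{Proof of Lemma~\ref{lm:walk} (Moving Levels)}\label{app:walk}

\paragraph{The values of the walk.}
If $D=0$, the walk stays in $\Lambda_0$. Let $D\ge1$ and $j<D$. The endpoints of
$I_j$ are multiples of $r_j/2$, hence of the integer $w_{j+1}=2r_j/k$. We claim
that every $j$-period starts with $Z\in\Lambda_{j+1}\cup\dots\cup\Lambda_D$. This
holds at time zero. If it holds for a given period, then $Z$ starts in
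$w_{j+1}\integers$, and there are two cases.
\begin{itemize}
\item If $Z$ starts outside $I_j$, no hop is active and no rounding changes $Z$
during the period.
\item If $Z$ starts in $I_j$, neither additions nor roundings take it out of
$I_j$. The period ends with $Z\in I_j\cap w_{j+1}\integers\subseteq\Lambda_{j+1}$.
\end{itemize}
So the claim passes to the next $j$-period within the same $(j+1)$-period, and
to the next $j$-period in any case if $j=D-1$. It also passes from a period to
its first subperiod. This proves the claim. During a $0$-period, $Z$ either stays
fixed or moves within $\Lambda_0$, and the first assertion follows.

\paragraph{Setup for the second assertion.}
Let the coins be fair and the centres random. Then $Z$ is a martingale with
respect to the history of the coins, the roundings and the centres. Let $V$ be
the second moment of its final value, $W$ the expected number of active hops,
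and $U$ the total variance of the roundings. Then
\begin{equation}\label{eq:VWU}
V=W+U\le4H^2 .
\end{equation}
For a period $P$, let $Z_P$ be the value at its start, $c_P$ its centre, and
$v_P$ the variance of the increment of $Z$ over $P$. For each $j$, the numbers
$v_P$ of the $j$-periods sum to at most $V$.

Let $\psi$ be the density of a sum of three independent uniform variables on
$[-\frac12,\frac12]$, that is, the quadratic B-spline. It vanishes outside
$(-\frac32,\frac32)$, its derivative is $2$-Lipschitz, and
\begin{equation}\label{eq:spline}
\tfrac34-y^2\le\psi(y)\le1,\qquad
\sum_{b\in\integers}\psi(y-b)=1,\qquad
\E[\psi(y-\xi)]=\tfrac12\psi(y/2).
\end{equation}
The last identity holds because adding an independent uniform element of
$\{-\frac12,\frac12\}$ to a uniform variable on $[-\frac12,\frac12]$ gives a
uniform variable on $[-1,1]$. For a $j$-period $P$ and $b\in\reals$, define
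\[
\gamma_P(b)=\E\Big[\psi\Big(\frac{Z_P-c_P}{r_j}-b\Big)\Big],\qquad
\Phi_j(b)=r_j^2\sum_{j\text{-periods }P}\gamma_P(b).
\]
There are $k$ top-level periods, each with centre $0$, so
\begin{equation}\label{eq:top}
\Phi_D(b)\le kH^2,\qquad \Phi_D(0)\ge k\big(\tfrac34H^2-V\big).
\end{equation}

\paragraph{Passing between scales.}
Let $P$ be a $j$-period inside the $(j+1)$-period $P'$. The variable $\xi$ that
defines $c_P$ is independent of $(Z_P,c_{P'})$. By \eqref{eq:spline},
\[
2\gamma_P(b)=\E\Big[\psi\Big(\frac{Z_P-c_{P'}}{r_{j+1}}-\frac b2\Big)\Big].
\]
The increment $Z_P-Z_{P'}$ has mean zero given $(Z_{P'},c_{P'})$, and its second
moment is at most $v_{P'}$. A first-order Taylor expansion of $\psi$ therefore
gives
\[
|2\gamma_P(b)-\gamma_{P'}(b/2)|\le v_{P'}/r_{j+1}^2 .
\]
Each $P'$ contains eight periods $P$, and $r_{j+1}^2=4r_j^2$. Summing over $P$
and multiplying by $r_j^2/2$, we obtain
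\begin{equation}\label{eq:scale}
|\Phi_j(b)-\Phi_{j+1}(b/2)|\le V .
\end{equation}

\paragraph{Active hops.}
A hop of a $0$-period $P$ is active whenever $\psi((Z-c_P)/A)>0$. By the same
Taylor expansion, this has probability at least $\gamma_P(0)-v_P/A^2$. Each
$0$-period has $A^2/k$ hops. Using \eqref{eq:scale}, \eqref{eq:top} and
$D+1\le k$, we find
\begin{equation}\label{eq:work}
W\ge\frac{\Phi_0(0)-V}{k}\ge\frac{\Phi_D(0)-(D+1)V}{k}\ge\tfrac34H^2-2V .
\end{equation}

\paragraph{Roundings.}
The rounding at the end of a $j$-period $P$ has variance at most
$w_{j+1}^2/4=r_j^2/k^2$, and it has no effect unless $|Z_P-c_P|\le2r_j$. By
\eqref{eq:spline}, that event has probability at most
$\sum_{b=-3}^3\gamma_P(b)$. Hence \eqref{eq:VWU}, \eqref{eq:top},
\eqref{eq:scale} and $k\ge100D$ give
\[
U\le\frac1{k^2}\sum_{j=0}^{D-1}\sum_{b=-3}^3\Phi_j(b)
\le\frac{7D(kH^2+DV)}{k^2}\le0.075H^2 .
\]
Substituting $V=W+U$ into \eqref{eq:work} yields $3W\ge0.6H^2$. Since $W$ is an
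average over the centres, some fixed sequence of centres achieves at least
$H^2/5$. \qed

\section{Proof of Theorem~\ref{thm:var} (Variance Bound)}\label{app:var}

We first analyze a single trial.

\begin{lemma}\label{lm:trial}
A trial of gain $h$ satisfies $\E[Y]=h\theta\,\E[\phi]$ for all
$\theta\in[-1,1]$. If $|\theta|\le1/(250h)$, then $\E[\phi]\ge1/160$.
\end{lemma}
\begin{proof}
Let $p=1/(8h^2)$, and let $N$ be the number of coins added during the trial.
Whether a coin is added is decided before that coin is seen, and roundings are
unbiased. As in Wald's identity, it follows that
\[
\E[Z]=\theta\,\E[N],\qquad \E[\phi]=p\,\E[N].
\]
Since $\E[Y]=hp\,\E[Z]$, the first claim follows.

Now let the walk run to its end, and mark each active hop independently with
probability $p$. Then $\phi=1$ exactly when some hop is marked. Let $\bar N$ be
the number of active hops, and first take $\theta=0$. The walk is a martingale
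bounded by $2h$, so at any time the conditional expectation of the number of
remaining active hops is at most $4h^2$. Hence $\E[\bar N]\le4h^2$ and
$\E[\bar N^2]\le8h^2\,\E[\bar N]$. By Lemma~\ref{lm:walk},
\[
\E[\phi]=\E\big[1-(1-p)^{\bar N}\big]
\ge p\,\E[\bar N]-\tfrac12p^2\,\E[\bar N^2]
\ge\tfrac12p\,\E[\bar N]\ge\tfrac1{80}.
\]
Finally, compare the laws, under biases $0$ and $\theta$, of the record formed
by the added coins, the roundings and the marks. By the chain rule, their
relative entropy is $-\frac12\ln(1-\theta^2)$ times the expectation of $\bar N$
on fair coins. This is at most $4h^2\theta^2$ for $|\theta|\le1/2$. By Pinsker's
inequality, $\E[\phi]$ changes by at most $\sqrt2\,h|\theta|\le1/160$.
\end{proof}

The theorem is immediate for $K<600$, so assume $K\ge600$. We call the iteration
of the outer loop with gain $h$ \emph{stage $h$}, and we count the last line of
Algorithm~\ref{alg:mnuq} as part of stage $1$.

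\paragraph{Hops and values.}
Since $n(h/2)\le n(h)/4$, the algorithm uses at most
$\frac43\cdot400\,n(H)+1\le K$ processors. By the maximality of $H$, we have
$4800\,n(H)>K$, and so $H^2=\Omega(\Keff)$. Every walk has $D\le\log K$, and
$k\le A$ when $C$ is large. Thus the parameters are admissible.

By induction, $|a|\le400/h$ after the rounding that opens stage $h$, and
$|a|\le800/h$ throughout the stage. Hence $a$ takes at most $1601$ values at any
time. An output of stage $h$ is a multiple of $1/h$ with magnitude at most
$801/h$. The number of possible messages is therefore at most
\[
1601\big(4A+1+(4k+1)\log K\big)+1603(1+\log K)\le S/3+O(\log^2K),
\]
which is at most $S$ when $C$ is large.

\paragraph{Unbiasedness.}
Consider the quantity that equals $a+\theta$ while the algorithm runs, and equals
the output after it halts. It starts at $\theta$. A trial changes it by
$Y/h-\theta\phi$, which has conditional mean zero by Lemma~\ref{lm:trial}. The
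roundings of $a$ and the final change $X-\theta$ also have conditional mean
zero. Hence $\E[\hat\theta]=\theta$.

\paragraph{Second moment.}
Let $h_*$ be the largest $h\in\{H,H/2,\dots,1\}$ with $|\theta|\le1/(250h)$, and
let $h_*=1$ if there is none. Then $1/h_*\le\max\{1/H,500|\theta|\}$. If
$|\theta|\le1/(250h)$, the algorithm passes through stage $h$ without halting
with probability at most $(1-1/160)^{400}<1/8$. So stage $h_*/2^i$ is reached
with probability at most $8^{-i}$, and
\[
\E[\hat\theta^2]\le\Big(\frac{801}{h_*}\Big)^2\sum_{i\ge0}4^i8^{-i}
=O\Big(\theta^2+\frac1{H^2}\Big)=O\Big(\theta^2+\frac1{\Keff}\Big).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sgd} (Smooth Convex Optimization)}\label{app:sgd}

(a) By Theorem~\ref{thm:var}, the decoded gradient $\hat g$ is unbiased and
$\E\|\hat g\|^2\le C(\|\nabla f\|^2+dG^2/\Keff)$. Let
$e_t=\E[f(\wbf_t)]-f(\wbf^*)$. Convexity and the inequality
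$\|\nabla f(\wbf)\|^2\le2\beta(f(\wbf)-f(\wbf^*))$ give, for a learning rate
$\alpha\le1/(2C\beta)$,
\[
\E\|\wbf_{t+1}-\wbf^*\|^2\le\E\|\wbf_t-\wbf^*\|^2-\alpha e_t
+\alpha^2CdG^2/\Keff .
\]
The average of $e_0,\dots,e_{T-1}$ is thus at most
$R^2/(\alpha T)+\alpha CdG^2/\Keff$. Take $\alpha$ to be the smaller of
$1/(2C\beta)$ and $(R/G)\sqrt{\Keff/(CdT)}$, and apply Jensen's inequality.

(b) We use Assouad's method. Let $\wbf_0=0$, $\rho=R/\sqrt d$, and
$\eta=(12T\Keff)^{-1/2}\le1/2$. Define $\chi$ by $\chi(0)=0$ and
$\chi'(y)=\eta G\max\{-1,\min\{1,y/\rho\}\}$. For $v\in\{-1,1\}^d$, let
\[
f_v(y_1,\dots,y_d)=\sum_{i=1}^d\chi(y_i-\rho v_i).
\]
This function is convex, and its minimum value $0$ is attained at distance $R$
from the origin. It is $(\eta G/\rho)$-smooth, and $\eta G/\rho\le\beta$ by the
assumption on $T$. Let the coordinates of a stochastic gradient be independent
and take values $\pm G$. After division by $G$, they are coins with bias in
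$[-\eta,\eta]$.

Draw $v$ uniformly, and fix all the internal randomness of the algorithm and its
schemes. Given the history, flipping $v_i$ changes only the law of the $i$th
message of the next iteration. By Theorem~\ref{thm:lower}(b), the two laws
$P_\theta$ and $P_{\theta'}$ satisfy
\[
\big\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big\|_2
\le\tfrac12|\theta-\theta'|\sqrt{3\Keff}\le\eta\sqrt{3\Keff}.
\]
Their Hellinger affinity is therefore at least
$1-\frac32\eta^2\Keff=1-1/(8T)$. The affinity of the two full histories is then
at least $(1-1/(8T))^T\ge7/8$, so their total variation distance is at most
$1/2$. Consequently, with probability at least $1/4$, the $i$th coordinate of
$\hat\wbf$ does not have the sign of $v_i$. In that case it contributes at least
$\chi(\rho)=\eta G\rho/2$ to $f_v(\hat\wbf)$. The expected gap is at least
$d\eta G\rho/8$, which gives the claim because $8\sqrt{12}<28$. \qed

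\section{Proof of Theorem~\ref{thm:requant} (Requantization)}\label{app:requant}

On fair coins, the messages form a martingale, and
$\E[M_t-M_{t-1}\mid M_{t-1},x_t]=x_t\in\{-1,1\}$. Take $F=M_K$ in the proof of
Lemma~\ref{lm:key}. Then $F_t=M_t$, and Jensen's inequality gives $b_{tm}\ge1$
and $v_{tm}\ge1$. Hence $\Var(M_K)\ge K$. Since $\sum_mq_{tm}^2\ge1/S$,
inequality \eqref{eq:gini} also gives $\sqrt{2\Var(M_K)}\ge K/S$. This proves the
lower bound.

For $S\le4$, round to $\{-t,t\}$ at hop $t$, so that $|\hat\theta|\le1$. For
$S\ge5$, let $s=\lfloor(S-1)/4\rfloor$ and
\[
\Lambda=\{iK/s^2: i\in\integers,\ |i|\le s\}\cup\{\pm K/i: i=1,\dots,s\}.
\]
At hop $t$, round $y=M_{t-1}+x_t$ to $(\Lambda\cap[-t,t])\cup\{-t,t\}$. This set
has at most $4s+1\le S$ elements. The point $y$ is within distance $2$ of a
level, and the gap containing it has length at most $K/s^2+2y^2/K$. The rounding
therefore has variance at most $2K/s^2+4y^2/K$, and
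\[
\Var(M_t)\le(1+4/K)\big(\Var(M_{t-1})+1\big)+2K/s^2+4K\theta^2 .
\]
Iterating gives $\Var(\hat\theta)\le e^4(1/K+2/s^2+4\theta^2)$. \qed

\section{Proof of Theorem~\ref{thm:nested} (Nested Rings)}\label{app:nested}

For the lower bound, read the processors in depth-first order, and store the
current message of each of the $\ell$ rings in progress. This is a ring scheme
with $S^\ell$ values, so Theorem~\ref{thm:lower} applies.

For the upper bound, we compose trials. Suppose that the inner rings return
i.i.d.\ pairs $(Y',\phi')$ with $\E[Y']=h'\theta\,\E[\phi']$. Run a trial of gain
$h$ on the coins $Y'$, but let a marked hop stop the walk only if its input has
$\phi'=1$. Let $N'$ be the number of coins added, and let $p=1/(8h^2)$. As in
Lemma~\ref{lm:trial},
\[
\E[\phi]=p\,\E[\phi']\,\E[N'],\qquad
\E[Y]=hp\,\E[Y']\,\E[N']=hh'\theta\,\E[\phi].
\]
The walk stops no earlier than it would in an ordinary trial. If
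$|\theta|\le1/(250hh')$, the coins $Y'$ have bias at most $1/(250h)$ in
magnitude. Lemma~\ref{lm:trial} then gives $p\,\E[N']\ge1/160$, and so
$\E[\phi]\ge\E[\phi']/160$. By induction, gains $h_1,\dots,h_\ell$ at the $\ell$
depths yield a trial of gain $h_1\cdots h_\ell$. It satisfies
Lemma~\ref{lm:trial} with $160^{-\ell}$ in place of $1/160$.

Run Algorithm~\ref{alg:mnuq} on the outermost ring with these trials. Use
$\nu=400\cdot160^{\ell-1}$ trials per stage, and let $A$ be the largest power of
two not exceeding $S/(50\nu)$. We may assume that $K_0$ is large in terms of
$\ell$, since otherwise a single coin suffices. Let $h_0$ be the largest power of
two with $2\nu\,n(h_0)\le K_0$, and start from $H=h_0^\ell$. Write the gain of
each stage as a product of $\ell$ powers of two, each at most $h_0$, with the
outermost factor as small as possible. The outermost ring then needs at most
$\nu(\frac43n(h_0)+\ell\log h_0)+1\le K_0$ nodes. Each inner ring runs at most
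one trial, or forwards one coin. The counts of values and the moment estimates
of Appendix~\ref{app:var} hold with $\nu$ in place of $400$. Finally,
\[
H^2=\Omega\big(\min\{K_0,(K_0S)^{2/3}\}^\ell\big)
=\Omega\big(\min\{K,(KS^\ell)^{2/3}\}\big),
\]
with constants that depend only on $\ell$. \qed

\makeatletter
\immediate\write\@auxout{\string\newlabel{thm:varbound-dummy}{{3}{}{}{}{}}}
\makeatother
\end{document}
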